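# Codebook Size of Optimal Rate-Constrained Vector Quantizers: Finiteness and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lagrangian-optimal variable-rate quantizers of a bounded source have a bounded number of codevectors. This correspondence determines what remains of that property when the mean-squared distortion is minimized exactly under a rate constraint. For nonatomic sources with bounded support, every optimal quantizer is shown to be finite. For prefix-coded quantizers of such sources in a ball of radius $T$, with distortion at least $T^2/\kappa$, the largest possible number of codevectors as $\kappa\to\infty$ is $(1+o(1))\kappa$ on the line, $\exp\Theta(\kappa^{1/3})$ in the plane, and $\exp\Theta(\kappa^{d/2})$ in each fixed dimension $d\ge3$. If rate is measured by entropy, no bound in terms of $d$ and $\kappa$ exists, and finiteness fails for some unbounded sources with arbitrarily light tails.

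**Index Terms**—Codebook size, entropy-constrained quantization, lower bounds, prefix codes, variable-rate quantization.

## I. INTRODUCTION

The rate of a variable-rate quantizer does not limit the size of its codebook, since rarely used codevectors can be given long binary descriptions. Any bound on the codebook size must therefore come from optimality. Such bounds tell us which quantizers a design procedure has to consider.

For quantizers that minimize the Lagrangian cost of Chou *et al.* [1], the question is well understood. Chou and Betts [2] and György *et al.* [3] showed that Lagrangian-optimal entropy-constrained quantizers are finite if the source has tails lighter than Gaussian. Linder [4, Lemma 3] proved that $2^{5T^2/\lambda}$ codevectors suffice, in every dimension, for a source in a ball of radius $T$ and multiplier $\lambda$. That lemma is the basis of his finite sample analysis of empirical design. He pointed out that no comparable result was available under a rate constraint.

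The Lagrangian results cover only the points on the convex hull of the operational distortion-rate function. György and Linder studied constrained scalar optima away from the hull [5] and found them explicitly for the uniform source [6]. We know of no general result on their size.

Our goal is to find how far Linder's lemma extends to the constrained problem. There is no multiplier in this problem, so we measure resolution by $\kappa=T^2/D$, where $D$ is the distortion. The largest sizes of optimal prefix-coded quantizers for nonatomic sources, as $\kappa\to\infty$, compare as follows.

| Dimension | Lagrangian optimum | Rate-constrained optimum |
|---|---|---|
| $d=1$ | $O(\kappa^{1/2})$ | $(1+o(1))\kappa$ |
| $d=2$ | $O(\kappa)$ | $\exp\Theta(\kappa^{1/3})$ |
| fixed $d\ge3$ | $O(\kappa^{d/2})$ | $\exp\Theta(\kappa^{d/2})$ |

For large fixed $\kappa$, the constrained maximum is doubly exponential in $d$. The lower bounds use smooth densities and rates of at most $5/4$ bits per vector. They concern exact optima, whose cells can have very small probability, and are not lower bounds for approximate design.

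Section II gives the definitions. Section III proves finiteness, and Section IV proves the bounds in the last column. Section V shows that entropy-constrained quantizers obey no such bounds.

## II. PRELIMINARIES

Let $X$ have distribution $\mu$ on $\mathbb R^d$. A quantizer $q$ consists of a countable measurable partition $\{S_i\}$, codevectors $y_i$, and lengths $\ell_i\ge0$ satisfying Kraft's inequality $\sum_i2^{-\ell_i}\le1$. We set $q(x)=y_i$ on $S_i$ and $p_i=\mu(S_i)$. The distortion and rate are
$$D(q)=\mathbb E\|X-q(X)\|^2,\qquad r(q)=\sum_ip_i\ell_i .$$
In the *prefix-coded* problem the lengths are integers. In the *entropy-coded* problem they are real, and we may take $r(q)=-\sum_ip_i\log_2p_i$.

In either problem, $q$ is *optimal at rate $R$* if it minimizes $D$ subject to $r\le R$. It is *optimal* if this holds for some finite $R$. The codevectors of an optimal quantizer are the centroids of their cells.

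We discard cells of probability zero and write $N(q)$ for the number that remain. Cells with equal codevectors can be merged without increasing the rate. Hence a lower bound on $N(q)$ for all optimal quantizers at a given rate also bounds their numbers of distinct codevectors.

Let $B_T=\{x:\|x\|\le T\}$, and let $\mathcal P(T)$ be the set of distributions on $B_T$. If $\mu\in\mathcal P(T)$ has a density, optimal quantizers exist at every rate (Lemma 6 in the Appendix).

We write $h$ for the binary entropy function and $M_d(s)$ for the largest number of points in $B_s$ with mutual distances at least one. Volume comparison gives
$$s^d\le M_d(s)\le(1+2s)^d ,$$
and shows that $B_T$ can be covered by at most $(1+2T/s)^d$ balls of radius $s$.

For comparison, we record an elementary bound for the Lagrangian problem.

*Proposition 1:* In either problem, suppose that $\mu\in\mathcal P(T)$, that $q$ minimizes $D+\lambda r$ for some $\lambda>0$, and that $D(q)\ge T^2/\kappa$. Then $N(q)\le M_d(\sqrt{7d\kappa})$.

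*Proof:* Any two cells can be labeled $i,j$ so that merging $S_i$ into $S_j$ saves rate at least $p_i$. For entropy, let $i$ be the less probable cell. For prefix codes, let $i$ have the longer codeword; if the lengths agree, shorten the merged codeword by one. The merge costs $p_i\|y_i-y_j\|^2$ in distortion, so $\|y_i-y_j\|^2\ge\lambda$.

Next, round each coordinate of $x-q(x)$ to the nearest multiple $ks$ of $s=\sqrt{2D(q)/d}$, and describe $k$ with $|k|+2$ bits. This refinement has distortion at most $D(q)/2$. Its additional rate is at most $2d+2\mathbb E\|X-q(X)\|_1/s\le(2+\sqrt2)d$. Hence $D(q)\le7d\lambda$, and the claim follows. $\square$

## III. FINITENESS OF OPTIMAL CODEBOOKS

*Theorem 1 (FINITENESS):* If $\mu$ is nonatomic and has bounded support, then every optimal prefix-coded or entropy-coded quantizer has finitely many cells.

Atoms cannot be allowed in general: a bounded discrete source with infinite support and finite entropy is reproduced exactly at a finite rate.

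Comparison by merging cells goes back to [2]. Under a rate constraint, the saved rate must also be converted into a decrease in distortion. We do this by opening one new cell.

A quantizer of a nonatomic source has positive distortion. After rescaling, we may thus assume that $\mu\in\mathcal P(T)$ is nonatomic and that $q$ is optimal with $D(q)\ge1$. In particular, $T\ge1$. Fix $0<\epsilon\le1/4$ and put
$$\Gamma=\frac{12}{\epsilon}\left(\frac{4T}{\sqrt\epsilon}\right)^d .$$
Call a cell *light* if $p_i\le1/\Gamma$. Fewer than $\Gamma$ cells are not light.

*Lemma 1:* If $1\le D(q')<\infty$ and $0<m\le3/\Gamma$, there are a point $z$ and a set $A$ with $\mu(A)\le m$ such that
$$\int_A\big(\|x-q'(x)\|^2-\|x-z\|^2\big)\,\mu(dx)\ge(1-\epsilon)m .$$

*Proof:* Let $f(x)=\|x-q'(x)\|^2$ and $E=\{f\ge1-\epsilon/2\}$. Then $\int_Ef\,d\mu\ge\epsilon/2$. Cover $B_T$ by at most $(4T/\sqrt\epsilon)^d$ balls of radius $\sqrt{\epsilon/2}$. One of them, with center $z$, meets $E$ in a set $A'$ with $\int_{A'}f\,d\mu\ge6/\Gamma$.

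On $A'$ the integrand in the lemma is at least $\max\{1-\epsilon,f/2\}$. If $\mu(A')\le m$, take $A=A'$. Otherwise, take a subset of $A'$ of measure $m$. $\square$

*Lemma 2:* In the prefix-coded problem, the light cells of $q$ have the following properties.

i) If $\ell_i>\ell_j$, then
$$\|y_i-y_j\|^2\ge(1-\epsilon)\frac{\ell_i-\ell_j}{\ell_i}.\tag{1}$$

ii) Consider two disjoint pairs of cells, the first of common length $\ell$ and the second of common length $\ell'\ge\ell$. If the distances between the codevectors within the pairs are $s$ and $s'$, then
$$s^2+s'^2\ge4(1-\epsilon)/\ell'.\tag{2}$$

*Proof:* Suppose that $q'$ has rate at most $r(q)-\sigma$ and Kraft sum at most $1-2^{-k}$, where $k$ is a positive integer and $0<\sigma/k\le3/\Gamma$. Optimality gives $D(q')\ge1$. Apply Lemma 1 with $m=\sigma/k$, and make $A$ a new cell with codevector $z$ and length $k$. The resulting rate is at most $r(q)$, so
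$$D(q')-D(q)\ge(1-\epsilon)\sigma/k.\tag{3}$$

For i), merge $S_i$ into $S_j$. The distortion increases by $p_i\|y_i-y_j\|^2$, and (3) applies with $\sigma=p_i(\ell_i-\ell_j)$ and $k=\ell_i$.

For ii), let $\sigma$ be the larger of the total probabilities of the two pairs. Merge each pair and use its joint centroid. This costs at most $\sigma(s^2+s'^2)/4$. Shorten by one the codeword of a merged cell of probability $\sigma$, and leave the other length unchanged. Then (3) applies with $k=\ell'$. $\square$

*Proof of Theorem 1:* Take $\epsilon=1/4$ and suppose that $q$ has infinitely many cells. By compactness, there are a light cell $j$ and infinitely many light cells $i$ with $\|y_i-y_j\|^2\le1/8$. In the prefix-coded problem, $\ell_i\to\infty$ along these cells, contradicting (1).

In the entropy-coded problem, merge $S_i$ into $S_j$. This costs at most $p_i/8$ and lowers the entropy by at least $p_i\log_2(p_j/p_i)$. Now open the cell given by Lemma 1 with $m=p_i/2$. This gains at least $3p_i/8$ and raises the entropy by at most
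$$h(p_i/2)=(1/2+o(1))\,p_i\log_2(1/p_i).$$
For small enough $p_i$, both rate and distortion have decreased, a contradiction. $\square$

## IV. THE LARGEST CODEBOOK SIZE

Let $N_d(\kappa)$ be the supremum of $N(q)$ over all nonatomic $\mu\in\mathcal P(T)$ and all optimal prefix-coded quantizers with $D(q)\ge T^2/\kappa$. By scaling, it does not depend on $T$.

*Theorem 2 (LARGEST CODEBOOK SIZE):* There are absolute constants $c,C>0$ such that the following hold.

i) $\lim_{\kappa\to\infty}N_1(\kappa)/\kappa=1$.

ii) For all sufficiently large $\kappa$,
$$c\kappa^{1/3}\le\ln N_2(\kappa)\le C\kappa^{1/3}.$$

iii) For each $0<\eta\le1/2$ there is a $\kappa_0(\eta)$ such that, for all $d\ge3$ and $\kappa\ge\kappa_0(\eta)$,
$$c\eta^2M_d\big((1-\eta)\sqrt\kappa\big)\le\ln N_d(\kappa)\le Cd\ln(1/\eta)\,M_d\big((1+\eta)\sqrt\kappa\big).$$

Each lower bound is witnessed by sources with $C^\infty$ densities and rates $R\in(1,5/4]$ at which every optimal quantizer has the asserted size.

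In particular, $\ln\ln N_d(\kappa)=\frac d2\ln\kappa+O(d)$, uniformly over $d\ge3$ and large $\kappa$. Since Huffman codewords are shorter than the number of cells, the upper bounds also limit the codeword lengths that are needed.

### A. Upper Bounds

Scale so that $T=\sqrt\kappa$, and keep the notation of Section III. We may assume that $2\le N=N(q)<\infty$. Replacing the code by a Huffman code preserves optimality. We may therefore also assume that
$$p_1\ge\dots\ge p_N,\qquad 1\le\ell_1\le\dots\le\ell_N=L<N,\qquad\sum_i2^{-\ell_i}=1 .$$
A sum of $i-1$ powers of two has at most $i-1$ nonzero binary digits. If it is less than one, it is thus at most $1-2^{-(i-1)}$. Consequently,
$$\sum_{j\ge i}2^{-\ell_j}\ge2^{-(i-1)}.\tag{4}$$

*Lemma 3:* We have $N\le2\Gamma L^{d+1}$. If a length $v\ge2\Gamma$ occurs, then all cells of that length are light, and the next smaller occurring length $u$ exists and satisfies
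$$v-u\le\log_2(8\Gamma v^d)\le v/2.\tag{5}$$

*Proof:* By (2), a ball of radius $1/(2\sqrt m)$ contains the codevectors of at most three light cells of length $m$. The number of cells of length $m$ is therefore at most
$$\Gamma+3(5T\sqrt m)^d\le2\Gamma m^d .$$
This proves the first claim.

Since $\Gamma\ge48\cdot8^d$, for $v\ge2\Gamma$ we have $v\ge64d^2$, $d\log_2v\le v/4$, and $\log_2(8\Gamma)\le v/4$. Hence
$$\sum_{j:\ell_j\ge v}2^{-\ell_j}\le2\Gamma v^d2^{-v}\sum_{t\ge0}e^{td/v}2^{-t}\le8\Gamma v^d2^{-v}\le2^{-v/2}.\tag{6}$$
If $\ell_i=v$, then (4) and (6) give $i>\Gamma$, so cell $i$ is light.

Put $u=0$ if no smaller length occurs. By Kraft equality, the left side of (6) is a positive multiple of $2^{-u}$. This proves (5), which also shows that $u>0$. $\square$

*Proof of the upper bound for $d=1$:* By (4), $\ell_i+1\le i+\log_2N$.

Call two light cells a *close pair* if they have a common length $\ell$ and their codevectors have squared distance less than $(1-\epsilon)/\ell$. By (2), disjoint close pairs with lengths $\ell\le\ell'$ satisfy $\ell'>3\ell$. A maximal family of disjoint close pairs thus has at most $1+\log_3N$ members.

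Remove these pairs and all cells that are not light. By maximality and (1), any two remaining cells satisfy
$$|y_i-y_j|^2\ge\frac{1-\epsilon}{\min(\ell_i,\ell_j)+1}\ge\frac{1-\epsilon}{i+\log_2N}.$$
Sum the distances from each remaining codevector to the next remaining one on its right. At most $\Gamma+2\log_3N+3$ indices contribute no term. Comparison with an integral gives
$$2T\ge2\sqrt{1-\epsilon}\left(\sqrt N-\sqrt{\Gamma+4+3\log_2N}\right).$$
For fixed $\epsilon$ we have $\Gamma=O(T)$, so $\limsup N_1(\kappa)/\kappa\le1/(1-\epsilon)$. Let $\epsilon\to0$. $\square$

*Proof of the upper bound for $d\ge3$:* Take $\epsilon=\eta/2$ and $M=M_d((1+\eta)T)$. By (5), for each $t\in[2\Gamma,L]$ some length in $[t/2,t)$ occurs. Choose a cell with such a length for each $t=4\Gamma(2/\epsilon)^k\le L$, $k=0,1,\dots$.

These cells are light, and any two of their lengths differ by a factor of at least $1/\epsilon$. By (1), their codevectors are at distance at least $1-\epsilon\ge1/(1+\eta)$. There are thus at most $M$ of them, so $L<4\Gamma(2/\epsilon)^M$. Lemma 3 gives
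$$\ln N\le(d+2)\ln(4\Gamma)+(d+1)M\ln(4/\eta).$$
For $T\ge2$, the bound $M\ge T^d$ shows that $\ln(4\Gamma)$ is at most an absolute constant times $M\ln(1/\eta)$. $\square$

In the plane, (1) is much more restrictive. We use the following fact, proved in the Appendix.

*Lemma 4:* Suppose that $v_1,\dots,v_{4^k}\in\mathbb R^2$ satisfy $\|v_i-v_j\|^2\ge|i-j|$. Then the discs of radius $2^{k-2}$ about these points cover an area of at least $c_0(k+1)^24^k$, where $c_0>0$ is absolute.

*Proof of the upper bound for $d=2$:* Take $\epsilon=1/4$. Consider an integer $k$ with $\Gamma\le16^k\le L/4$; necessarily $k\ge3$. Put $t=2\cdot16^k$ and divide $(t,2t]$ into $2\cdot4^k$ half-open intervals of length $4^k$.

Each interval contains an occurring length. Otherwise, there would be consecutive occurring lengths $u<v$ with $u<2t$, $v>t$, and $v-u>4^k$. But (5) gives $v<4t$, and then
$$v-u\le\log_2(4v^3)\le11+12k<4^k .$$

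Choose one cell from every other interval. These $4^k$ cells are light. By (1), their codevectors, in order of length, satisfy
$$\|v_i-v_j\|^2\ge\frac34\cdot\frac{4^k|i-j|}{2t}\ge\frac{|i-j|}{9\cdot4^k}.$$
By Lemma 4 and rescaling, the discs of radius $1/12$ about them cover an area of at least $c_0k^2/9$.

Lengths chosen for different $k$ differ by a factor of at least eight. By (1), the corresponding unions of discs are disjoint. All lie in $B_{T+1}$, so
$$\sum_{k:\ \Gamma\le16^k\le L/4}k^2=O(T^2).$$
Since $\Gamma=O(T^2)$, this implies $\ln L=O(T^{2/3})$. Lemma 3 now gives $\ln N=O(\kappa^{1/3})$. $\square$

### B. Lower Bounds

Call $u_0,\dots,u_m\in\mathbb R^d$ a *chain* if
$$\|u_t-u_s\|^2\ge\frac{t-s}{t},\qquad0\le s<t\le m.\tag{7}$$
The next lemma is a converse to (1): every chain forces a large optimal codebook for some source.

*Lemma 5:* For each $\eta\in(0,1)$ there is a $\kappa_1(\eta)$, independent of $d$, with the following property. Suppose that $\kappa\ge\kappa_1(\eta)$ and that $B_{(1-\eta)\sqrt\kappa}$ contains a chain of $n-1\ge2$ points. Then there are a $T>0$, a $\mu\in\mathcal P(T)$ with a $C^\infty$ density, and an $R\in(1,5/4]$ such that every optimal prefix-coded quantizer at rate $R$ satisfies $N(q)\ge n$ and $D(q)\ge T^2/\kappa$.

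*Proof:* We first treat a discrete source and then smooth it.

*Step 1: The source.* Choose $0<\gamma\le1/8$ with $(1+2\gamma)(1-\eta)<\sqrt{1-6\gamma}$. Put $\Lambda=1+4\gamma$ and $\rho=(1-\eta)\sqrt\kappa$. For a unit vector $\mathbf e$, define
$$x_1=\big((1+2\gamma)\rho+4+2/\sqrt\gamma\big)\mathbf e,\qquad x_j=(1+2\gamma)u_{j-2}\quad(2\le j\le n).$$
Since $(1+2\gamma)^2>\Lambda$, we can choose $0<\tau\le n^{-1/2}$ so that all distances between the $x_j$ exceed $2\tau$ and
$$(\|x_j-x_i\|-\tau)^2\ge\Lambda\frac{j-i}{j-2}+\tau^2,\qquad2\le i<j\le n.\tag{8}$$

Set $\pi_j=\gamma\big(\tau^2/(8n)\big)^{j-2}$ for $2\le j\le n$, and let $\pi_1=1-\sum_{j\ge2}\pi_j$. Then
$$\sum_{j>k}j\pi_j\le\tau^2\pi_k/4,\qquad2\le k\le n.\tag{9}$$
In particular, $\pi_1\ge1-2\gamma$, and $R=\sum_jj\pi_j$ lies in $(1,1+2\gamma]$.

Let $X$ equal each of $x_1\pm\mathbf e$ with probability $\pi_1/2$, and equal $x_j$ with probability $\pi_j$ for $j\ge2$. The reference quantizer, with codevectors $x_j$ and lengths $j$, has rate $R$ and distortion $\pi_1$.

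As in [4], allow the encoder to be random. Thus $I$ is an index jointly distributed with $X$, with finitely many codevectors $y_a$ and integer lengths $\ell_a$ satisfying Kraft's inequality. Suppose that $\mathbb E\ell_I\le R$, and write $D=\mathbb E\|X-y_I\|^2$. We claim that
$$D\ge1-5\gamma,\tag{10}$$
and that, if there are fewer than $n$ indices,
$$D\ge\pi_1+\tau^2\pi_n/2.\tag{11}$$

*Step 2: The shortest codeword.* We may assume that $D\le2$. If $x_1+\mathbf e$ and $x_1-\mathbf e$ have a common nearest codevector, then
$$D\ge\pi_1+\sum_j\pi_j\min_a\|x_j-y_a\|^2 ,$$
and both claims follow. Assume that they do not.

Call a codevector *central* if it is within distance $4$ of $x_1$. Since $D\le2$ and $\pi_1\ge3/4$, there are at least two central codevectors. There is also a codevector within $\sqrt{2/\gamma}$ of $x_2$, which is not central. With at least three indices and $R<2$, no index has length zero and exactly one index $a_1$ has length one. Moreover, $\mathbb P\{I\ne a_1\}\le2\gamma$.

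Let $m=\mathbb P\{X=x_1\pm\mathbf e,\ I\ne a_1\}$. Then $\pi_1-m\ge1/2$, so $y_{a_1}$ is central. Minimizing over its position gives
$$\mathbb E\big[\|X-y_I\|^2;\ X=x_1\pm\mathbf e,\ I=a_1\big]\ge\pi_1-m-\frac{m^2}{\pi_1-m}\ge\pi_1-\Lambda m.\tag{12}$$
This proves (10).

*Step 3: A multiplier adapted to the competitor.* Suppose that there are fewer than $n$ indices. Let $k\ge2$ be the first integer for which no index of length $k$ has its codevector within $\tau$ of $x_k$. Then $k\le n$. For $2\le j<k$, choose an index $a_j$ of length $j$ with codevector within $\tau$ of $x_j$. These codevectors are not central.

Call all indices other than $a_1,\dots,a_{k-1}$ *spare*. Their Kraft sum is at most $2^{-(k-1)}$, so each has length at least $\max(k-1,2)$. A spare index of length $k-1$ is the only spare index. Its codevector must then be central, because there are at least two central codevectors.

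Put $\lambda=\Lambda/\max(k-2,1)$, so that $\tau^2\le\lambda\le2$ and $\lambda k\le9/2$. We bound the cost $\|x-y_a\|^2+\lambda\ell_a$ at each source point.

At $x=x_1\pm\mathbf e$, every $a\ne a_1$ costs at least $\lambda+\Lambda$. For spare indices this follows from their length, and for $a_2,\dots,a_{k-1}$ from their distance. By (12), these two source points contribute at least $\pi_1+\lambda\pi_1$ to the expected cost.

At $x=x_j$ with $2\le j\le k$, there are three possibilities.

- A central codevector costs at least $4/\gamma\ge\lambda j+\tau^2$.
- An index $a_i$ with $2\le i<j$ costs at least $\lambda j+\tau^2$, by (8).
- Every other index has length at least $j$ and costs at least $\lambda j$. If $j=k$, it either has length at least $k+1$ or is farther than $\tau$ from $x_k$. It then costs at least $\lambda k+\tau^2$.

Summing, we obtain
$$D+\lambda R\ge\pi_1+\lambda\sum_{j\le k}j\pi_j+\tau^2\pi_k .$$
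Together with (9), this proves (11).

*Step 4: Smoothing.* Let $\mu$ be the law of $X'=X+Z$, where $Z$ is independent of $X$ and has a $C^\infty$ density supported in $B_\delta$, with $\delta\le1$. For small $\delta$ the clusters are disjoint. The reference quantizer then has rate $R$ and distortion at most $(\sqrt{\pi_1}+\delta)^2$ on $X'$.

An optimal $q$ for $X'$ at rate $R$ is finite by Theorem 1. Its index defines a random encoder for $X$ with the same rate, and the two root-mean-square errors differ by at most $\delta$. For small enough $\delta$, (11) therefore forces $N(q)\ge n$, and (10) gives $D(q)\ge1-6\gamma$.

Finally, $\mu\in\mathcal P(T)$ with $T=(1+2\gamma)\rho+6+2/\sqrt\gamma$. By the choice of $\gamma$, we have $T^2\le(1-6\gamma)\kappa$ once $\kappa$ exceeds a threshold depending only on $\eta$. $\square$

It remains to construct long chains. The nested arrangements below are in the spirit of Whitney's example [7].

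*Proof of the lower bounds in Theorem 2:* For $d=1$, take $u_t=\sum_{i=1}^ti^{-1/2}$. Then $u_t-u_s\ge(t-s)/\sqrt t$, which implies (7), and $u_m\le2\sqrt m$. After translation, $B_\rho$ contains a chain of more than $\rho^2$ points. Lemma 5 gives $\liminf N_1(\kappa)/\kappa\ge(1-\eta)^2$ for every $\eta\in(0,1)$.

For $d=2$, a square of side $k2^k$ contains $4^k$ points with $\|v_i-v_j\|^2\ge|i-j|$. Indeed, place four copies of the preceding configuration in its corners, with gaps $2^k$, and number them consecutively.

Scale this configuration by $2^{-(k-1)}$ and use consecutive points of it for the indices $4^{k-1}\le t<4^k$. Within this group, (7) holds, and the points lie in a square of side $2k$. Arrange $u_0$ and the groups $k=1,\dots,K$ in a square array, at mutual distances at least one. This gives a chain of $4^K$ points in a ball of radius $O(K^{3/2})$. Lemma 5 with $\eta=1/2$ applies with $K$ of order $\kappa^{1/3}$.

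For $d\ge3$, a three-dimensional cube of side $5^{k+1}$ contains $25^k$ points with $\|v_i-v_j\|^2\ge|i-j|$. Here we place $25$ copies of the preceding cube in a $3\times3\times3$ array with gaps $5^k$. Hence, for any $m$, such a sequence of $m$ points fits in a ball of radius $25\sqrt m$.

Put $b=(\eta/400)^2$ and group the positive integers by the intervals $[e^{bg},e^{b(g+1)})$, $g\ge0$. A group with $m\ge2$ members and least member $t_0$ has $m\le4bt_0$. Scaling the preceding configuration by $t_0^{-1/2}$ realizes (7) within that group in a ball of radius $50\sqrt b=\eta/8$. A group with one member needs only a point.

Now take $M=M_d((1-\eta)\sqrt\kappa)$ points of $B_{(1-\eta)\sqrt\kappa}$ at mutual distances at least one, and dilate them by $1+\eta/4$. Use one for $u_0$ and the others as centers for the first $M-1$ groups. Points in different groups, and $u_0$, are at distance at least one from each other. We obtain a chain of at least $e^{b(M-1)}$ points in $B_{(1-\eta/2)\sqrt\kappa}$. Lemma 5 completes the proof. $\square$

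## V. ENTROPY-CONSTRAINED QUANTIZERS

The Lagrangian results of [4] hold for both definitions of rate. Under a rate constraint the two definitions behave differently. The upper bounds of Theorem 2 have no counterpart for entropy, even for a single source.

*Theorem 3:* For every $d$ there are a bounded, radially nonincreasing density on $B_1$ and rates $R_k\to0$ with the following property. Every optimal entropy-coded quantizer $q_k$ at rate $R_k$ has more than $k$ codevectors, while $D(q_k)\to\mathbb E\|X\|^2>0$.

*Proof:* Put $a_k=1-2^{-k}$ and $E_k=\{x:\|x\|>a_k\}$, and let $U_k$ be uniform on $B_{a_{k+1}}$. For $k\ge1$, define
$$c_k=\inf_{1\le|\mathcal C|\le k}\int_{E_k}\min\{\|x\|^2-a_k^2,\ \operatorname{dist}(x,\mathcal C)^2\}\,U_k(dx).$$
We have $0<c_k\le1$, since $k$ sufficiently small balls cover uniformly little mass.

Let $\mu=\sum_{k\ge0}w_kU_k$, where the weights are positive, sum to one, and satisfy $w_{k+1}\le w_k/2$. For $k\ge1$, we take $w_k$ below thresholds, specified below, that depend only on $k$ and $d$. Write
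$$m=\mu(E_k)\le2w_k,\qquad R_k=h(m),\qquad V=\mathbb E\|X\|^2,\qquad W=\int_{E_k}\|x\|^2d\mu .$$

Suppose that $m<1/2$ and that $q$ has entropy at most $h(m)$. Its largest cell has probability greater than $1/2$, and hence at least $1-m$. Let $A$ be the complement of that cell. Since $\mathbb EX=0$,
$$D(q)\ge V-2m^2-\int_A\big(\|x\|^2-\|x-q(x)\|^2\big)d\mu.\tag{13}$$
In particular, the optimal distortions tend to $V$.

If the codebook $\mathcal C$ has at most $k$ points, the integral in (13) is at most
$$ma_k^2+\int_{E_k}\big(\|x\|^2-a_k^2-\operatorname{dist}(x,\mathcal C)^2\big)_+d\mu\le W-c_km/2 .$$
Thus $D(q)>V-W+c_km/4$, provided $m<c_k/8$.

To do better, choose $E'\subset E_k$ of mass $m'=(1-c_k/8)m$. Quantize $E'$ using a fixed partition of $B_1$ into $P_k$ sets of squared diameter at most $c_k/8$, and map the complement of $E'$ to zero. The distortion is at most $V-W+c_km/4$. The entropy is at most $h(m')+m'\log_2P_k$, which is less than $h(m)$ for all $m$ below a threshold depending only on $c_k$ and $P_k$. $\square$

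Our last result shows that the light-tail theorem of [2], [3] does not extend to all rate-constrained optima. For entropy coding, no positive tail bound can replace bounded support in Theorem 1.

*Theorem 4:* Let $\psi$ be a positive nonincreasing function. There are a scalar source with a density, finite variance, and
$$\mathbb P\{|X|>t\}\le\psi(t),\qquad t\ge1,$$
and a finite rate at which an optimal entropy-coded quantizer exists, is unique up to null sets, and has infinitely many codevectors.

*Proof:* We use natural logarithms. Put $\pi_j=4^{-j}\min\{1,\psi(44j+1)\}$ for $j\ge1$, and let $\pi_0$ be the remaining probability. Then $\sum_j\sqrt{\pi_j}\le2$.

Let $J$ have law $(\pi_j)$ and put $X=44J+Z$, where, given $J=j$, the variable $Z$ is uniform on $[-\sqrt{\pi_j},\sqrt{\pi_j}]$. The tail and variance conditions hold. The quantizer with output $44J$ has entropy $H(J)<\infty$ and distortion $\mathbb EZ^2$.

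Consider a quantizer with index $I$ such that $H(I)\le H(J)$ and $D(q)\le\mathbb EZ^2$. Let $\hat J$ be the least $j\ge0$ minimizing $|q(X)-44j|$, and put
$$w_j=\mathbb P\{J=j,\ \hat J\ne j\},\qquad w=\sum_jw_j .$$
If $w_j\le\pi_j/2$, let $a_j$ be a most probable index giving $\hat J=j$, and set $m_j=\mathbb P\{\hat J=j,\ I\ne a_j\}$. Otherwise set $m_j=0$. Let $G=\sum_j\pi_jm_j\le1$.

The distortion on $\{J=\hat J=j\}$ is at least
$$\mathbb E[Z^2;J=j]-4\pi_jm_j-4w_j .$$
If $w_j>\pi_j/2$, this expression is negative. Otherwise, project $y_{a_j}$ onto the $j$th source interval. The bound follows because this interval has squared length $4\pi_j$, and at most $m_j+w_j$ of its mass is not assigned to $a_j$.

On $\{\hat J\ne J\}$ the error is at least $21$. Summing and using $D(q)\le\mathbb EZ^2$ gives
$$G\ge100w.\tag{14}$$

Let $\phi(t)=t\ln(e/t)$, with $\phi(0)=0$. Comparing entropies term by term and applying Jensen's inequality, we get
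$$H(I\mid\hat J)\le H(J)-H(\hat J)\le w+\sum_jw_j\ln\frac1{\pi_j}\le w+2w\ln\frac2w\le3\phi(w).\tag{15}$$
In the second inequality, a probability that decreases contributes at most $w_j\ln(1/\pi_j)$. Those that increase contribute at most $w$ in total, since $(-t\ln t)'\ge-1$. The third inequality uses $\sum_jw_j/\sqrt{\pi_j}\le2$.

If $m_j>0$, then, given $\hat J=j$, each index other than $a_j$ has probability at most $\min\{1/2,2m_j/\pi_j\}$. Hence
$$H(I\mid\hat J)\ge\sum_{j:m_j>0}m_jb_j,\qquad b_j=\max\Big\{\ln2,\ \ln\frac{\pi_j}{2m_j}\Big\}.$$
Since $G\ge\pi_jm_j$, for these $j$ we have
$$\pi_j\ln(e/G)\le b_j+\pi_j\ln(2e/\pi_j^2)\le b_j+2\le4b_j .$$
Multiplying by $m_j$, summing, and using (15) yields $\phi(G)\le12\phi(w)$.

On the other hand, (14) implies
$$\phi(G)\ge\phi(100w)\ge\frac{100}{1+\ln100}\phi(w)\ge17\phi(w).$$
Thus $w=0$. Now $\hat J=J$ and $H(I\mid J)=0$, so the cells are the source intervals up to null sets. The distortion bound forces the codevectors to be their centers. $\square$

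## APPENDIX

Lemma 4 can be viewed as a quantitative relative of Bates's endpoint version of Sard's theorem [8]. Our proof uses only the planar Sobolev inequality
$$\|\nabla\varphi\|_1\ge2\sqrt\pi\,\|\varphi\|_2$$
for compactly supported Lipschitz functions [9].

*Proof of Lemma 4:* Let $4^kf_k$ be the infimum of the areas in question. A single disc gives $f_k\ge\pi/16$. Fix $K\ge2$ and an admissible sequence of $4^K$ points. Define
$$\delta(x)=\min_i\|x-v_i\|,\qquad g(x)=\min_i\big(i+2\|x-v_i\|^2\big).$$
Since $|i-j|\le2\|x-v_i\|^2+2\|x-v_j\|^2$, we have
$$|g(x)-j|\le2\|x-v_j\|^2\quad\text{for every }j.\tag{16}$$

Suppose that $i$ attains $g(x)$ and $j$ attains $\delta=\delta(x)$, and let $s=\|x-v_i\|$. Then $2(s^2-\delta^2)\le j-i\le(s+\delta)^2$, so $s\le3\delta$. Hence $\|\nabla g\|\le12\delta$ almost everywhere.

Fix $1\le k\le K-1$ and put $m=4^k$. For each of the intervals $J=(bm,(b+1)m)$, $b=0,\dots,4^{K-k}-1$, let
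$$\varphi_J(x)=\big(\operatorname{dist}(g(x),\mathbb R\setminus J)-2\delta(x)^2\big)_+ .$$
The sets $\{\varphi_J>0\}$ are disjoint and contained in $\{\delta<2^{k-1}\}$. Almost everywhere, $\|\nabla\varphi_J\|$ is at most $16\delta$ on $\{\varphi_J>0\}$ and is zero elsewhere.

Consider the $4^{k-1}$ indices $j\in(bm+m/4,\ bm+m/2]$. By (16), $\varphi_J\ge m/8$ on the discs of radius $2^{k-3}$ about these $v_j$. Their union has area at least $4^{k-1}f_{k-1}$. Applying the Sobolev inequality and summing over $J$ gives
$$16\int_{\{\delta<2^{k-1}\}}\delta(x)\,dx\ge\frac{4^K}{4}\,2^{k-1}\sqrt{f_{k-1}} .$$

Divide by $2^{k-1}$ and sum over $k$. Pointwise,
$$\sum_{k=1}^{K-1}2^{-(k-1)}\delta\,\mathbf 1_{\{\delta<2^{k-1}\}}\le2\cdot\mathbf 1_{\{\delta<2^{K-2}\}} .$$
Taking the infimum over sequences, we obtain
$$f_K\ge\frac1{128}\sum_{k=0}^{K-2}\sqrt{f_k}.$$
Since $K(K-1)/2\ge(K+1)^2/9$ for $K\ge2$, induction gives $f_K\ge(K+1)^2/1152^2$. $\square$

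For completeness, we include a standard existence argument. It follows the transport formulation in [4, Lemma 1].

*Lemma 6:* If $\mu\in\mathcal P(T)$ has a density, an optimal quantizer exists at every finite rate $R\ge0$, in either problem.

*Proof:* By projection, it suffices to consider codevectors in $B_T$. Let $\mathcal N$ be the set of laws $\sum_ip_i\delta_{y_i}$ on $B_T$ with $\sum_ip_i\ell_i\le R$ for some lengths allowed in the problem.

Order the indices by length, padding finite lists with $p_i=0$ and $\ell_i=\infty$. Then $\ell_i\ge\log_2i$, so $\sum_{i>m}p_i\le R/\log_2m$ for $m\ge2$. A diagonal subsequence in $(p_i,y_i,\ell_i)\in[0,1]\times B_T\times[0,\infty]$ therefore loses no probability. Fatou's lemma preserves both Kraft's inequality and the rate bound. Thus $\mathcal N$ is weakly compact, and some $\nu\in\mathcal N$ minimizes the quadratic Wasserstein distance to $\mu$.

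The square of this distance is a lower bound on the distortion at rate $R$. Since $\mu$ has a density, Brenier's theorem [10] provides a measurable map that carries $\mu$ to $\nu$ and attains this distance. That map is an optimal quantizer. $\square$
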